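\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of identifiability for stage-structured state-space models with biased abundance indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surveys of successive life stages often measure abundance on different scales, so that survival is hard to separate from survey bias. Polansky, Newman and Mitchell studied this problem in a nonlinear state-space model (SSM) with 18 parameters. They concluded that the parameters are identifiable by computing, with symbolic algebra software, the rank of an $18\times20$ derivative matrix of approximate moments. Here we prove their result by hand. Ratios of consecutive means give the ten mean parameters, and the eight variances reduce to a triangular $4\times4$ matrix. The same ratios yield their classification of models with fewer covariates, in which one case needs correction. A second short argument dispenses with the moment approximations and shows that the distribution of the data determines every parameter globally, with or without covariates, when the survival process variances are positive.
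\end{abstract}

\section{Introduction}

When two life stages of a population are sampled with different gear, a low ratio of their abundance indices may reflect poor survival or poor capture. State-space models (SSMs) give these explanations separate parameters, but the data need not be able to tell them apart. Even in linear Gaussian SSMs without bias, process and observation variances are difficult to estimate together \citep{Dennis2006,AugerMethe2016}.

The usual theoretical check is to summarize the model by a vector of functions of its parameters and compute the rank of the derivative matrix of that vector \citep{Catchpole1997}. \citet{Cole2016} developed this approach for SSMs. \citet{Polansky2019} applied it to a four-stage model for delta smelt, using twelve approximate means and eight approximate variances. Their main theoretical result is that the rank equals the number of parameters, 18. They also tabulated what the means identify when covariates are removed or biases are added. These ranks were calculated in \texttt{Maple}, and we know of no other proof. \citet{Barraquand2025} have since pointed out that means and variances need not capture all the information in an SSM. Their spectral alternative applies to stationary linear models, and its ranks are also found by computer algebra \citep[see also][]{Gibaud2026}.

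Several ideas from other settings are useful here. The curvature of a logistic function can identify an unknown factor multiplying it, as in resource selection models \citep{Lele2006}. \citet{Mottier2026} proved this from four covariate values using Rolle's theorem. We need a version with three values that also controls the derivative, and obtain it from the classical three-point fit of a logistic curve \citep{Pearl1920}. For a random walk observed with noise, the lag-one covariance of the differences is minus the noise variance \citep{Harvey1989}; such differences were used for population counts by \citet{Staples2004}. Removing noise of known distribution by dividing characteristic functions is standard deconvolution \citep{Carroll1988}, and a scaled logit-normal variable belongs to the bounded family of \citet{Johnson1949}. Our contribution is to reduce the stage-structured model to these elementary pieces.

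Section~\ref{sec:model} sets out the model and its moment summary. Section~\ref{sec:ident} states the result of \citet{Polansky2019}, with explicit conditions, and its counterpart for the exact model. Section~\ref{sec:disc} discusses their scope. Complete proofs are in Appendix~\ref{app}.

\section{Model description}\label{sec:model}

\subsection{State process model}

Number the postlarval, juvenile, sub-adult and adult stages $j=1,2,3,4$. Stage $j$ of cohort $t$ is reached at step $k=4(t-1)+j$, and whenever $j$ and $k$ appear together in a model formula, $j$ is the stage of step $k$. Starting from a known adult abundance $n_0>0$, abundances satisfy $n_k=r_kn_{k-1}$. The vital rates $r_k$ are independent, with
\begin{align*}
\text{Recruitment } (j=1):&\quad \ln r_k\sim N(a_1+b_1x_k,\;u_1),\\
\text{Survival } (j=2,3,4):&\quad \logit r_k\sim N(a_j+b_jx_k,\;u_j).
\end{align*}
The covariates $x_k$ are known and the process variances $u_j$ are positive. For a process without a covariate, the term $b_jx_k$ is omitted. In the notation of \citet{Polansky2019}, the pairs $(a_j,b_j)$ are, in order, $\boldsymbol\zeta$, $\boldsymbol\beta$, $\boldsymbol\eta$ and $\boldsymbol\gamma$, and the rates are $\rho$, $\phi_{PL}$, $\phi_J$ and $\phi_{SA}$.

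\subsection{Observation model}

The abundance index at step $k$ is
\[
y_k=\psi_jn_ke^{\epsilon_k},\qquad \epsilon_k\sim N(-v_j/2,\;v_j),
\]
where the errors are independent of each other and of the vital rates. In the \emph{two-bias model}, $\psi_1=\psi_4=1$, while $\psi_2=\psi_J$ and $\psi_3=\psi_{SA}$ are unknown and positive. With one covariate per process it has 18 parameters: ten \emph{mean parameters} ($a_j$, $b_j$, $\psi_2$, $\psi_3$) and eight variances ($u_j$, $v_j$). In the \emph{four-bias model} all four $\psi_j$ are unknown.

Put $y_0=n_0$, and let $c_k$ be the bias factor of $y_k$ divided by that of $y_{k-1}$. Thus $c_k=c_j=\psi_j/\psi_{j-1}$ at survival steps, $c_1=\psi_1$, and $c_5=c_9=\dots=\psi_1/\psi_4$. In the two-bias model,
\begin{equation}\label{eq:c}
c_1=c_5=\dots=1,\qquad c_2c_3c_4=1,\qquad \psi_2=c_2,\qquad \psi_3=1/c_4.
\end{equation}

\subsection{Moment summary}

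Write $\expit z=1/(1+e^{-z})$ and define
\begin{align*}
\bar r_k&=e^{a_1+b_1x_k}, & s_k&=e^{u_1}-1 &&(j=1),\\
\bar r_k&=\expit(a_j+b_jx_k), & s_k&=u_j(1-\bar r_k)^2 &&(j=2,3,4).
\end{align*}
The approximate means and variances in Appendix A of \citet{Polansky2019} are
\begin{equation}\label{eq:summary}
m_k=\psi_jn_0\prod_{i\le k}\bar r_i,\qquad
V_k=v_j+m_k^2(P_k-1),\qquad\text{where } P_k=\prod_{i\le k}(1+s_i).
\end{equation}
The variances are expanded there term by term, using the rule for the variance of a product of independent variables. That rule says that one plus the squared coefficient of variation is multiplicative, which gives the form above. The summary vector is
\[
\kappa=(m_1,\dots,m_{12},V_1,\dots,V_8).
\]

\section{Theoretical identifiability}\label{sec:ident}

Symbolic software returns the rank of a derivative matrix at generic values of the parameters and covariates. Full rank implies that the summary identifies the parameters locally. Our first theorem gives the generic ranks together with conditions under which they hold. We say that a parameter is \emph{determined} by some quantities if it is a function of them.

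\begin{theorem}\label{thm:summary}
Suppose that each process has at most one covariate, that each covariate takes distinct values in the first three cohorts, and that the slope of each survival covariate is nonzero.
\begin{enumerate}
\item[(a)] Consider the two-bias model with a covariate in every process. For any values of the other 17 parameters, the derivative matrix of $\kappa$ has rank 18 for all but at most four values of $a_1$. Moreover, the twelve means determine the ten mean parameters, and if the $v_j$ are known, adding $V_1,\dots,V_4$ determines the $u_j$. The corresponding ranks are 10 and 14, without exception.
\item[(b)] Suppose that the two-bias model has $p$ mean parameters and that $d$ of its survival processes have a covariate. The derivative matrix of the twelve means has rank $p-\max(2-d,0)$. The mean parameters that are individually determined by the means are those listed for cases 1--16 in Table~\ref{tab}.
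\item[(c)] In the four-bias model that rank is $p-(3-d)$, and the means determine all the mean parameters exactly when $d=3$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Identifiability from the approximate means. Case numbers and parameter names follow Table 1 of the preprint version of \citet{Polansky2019}. A bold symbol denotes all the coefficients of a process.}\label{tab}
\begin{tabular}{lclcl}
\hline\hline
Case & Biases & Survival covariates & $p-{}$rank & Determined parameters\\
\hline
1, 2 & 2 & None & 2 & $\boldsymbol\zeta$\\
3, 6 & 2 & $\phi_{PL}$ & 1 & $\boldsymbol\zeta,\boldsymbol\beta,\psi_J$\\
4, 7 & 2 & $\phi_J$ & 1 & $\boldsymbol\zeta,\boldsymbol\eta$\\
5, 8 & 2 & $\phi_{SA}$ & 1 & $\boldsymbol\zeta,\boldsymbol\gamma,\psi_{SA}$\\
9--16 & 2 & Two or three & 0 & All\\
17 & 4 & All three & 0 & All\\
18 & 4 & $\phi_J,\phi_{SA}$ & 1 & All but $\zeta_0,\beta_0,\psi_{PL}$\\
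\hline
\end{tabular}
\end{table}

Part (a) is the main result of \citet{Polansky2019}, and parts (b) and (c) agree with their cases 1--17. Their case 18 reports rank 11 for an 11-parameter model with covariates in $\rho$, $\phi_J$ and $\phi_{SA}$. The rank of that model is 10. The entry may be a misprint, since its parameter list repeats that of case 17, and rank 11 is correct if the covariates are in $\phi_{PL}$, $\phi_J$ and $\phi_{SA}$.

Theorem~\ref{thm:summary} concerns the summary, whose entries are not the true moments. The means ignore process noise, and observation error contributes $(e^{v_j}-1)\psi_j^2E[n_k^2]$ to the variance of $y_k$, rather than $v_j$. Identifiability of the SSM itself therefore needs its own argument. In the next theorem $x_k$ and $b_j$ may be vectors. The design matrix of a process has a row $(1,x_k^T)$ for each observed cohort, and is a column of ones if there are no covariates.

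\begin{theorem}\label{thm:exact}
Suppose that at least two complete cohorts are observed and that each design matrix has full column rank. In the two-bias model, the joint distribution of the observations determines all the parameters. The same holds in the four-bias model if the recruitment design matrix has full column rank after its first row is deleted.
\end{theorem}

In particular, with one covariate per process, eight observations identify all 18 parameters globally as soon as each covariate differs between the two cohorts. No slope or intercept values are excluded. With three cohorts and covariates as in Theorem~\ref{thm:summary}, every model in Table~\ref{tab} is identifiable, including case 18.

\section{Discussion}\label{sec:disc}

Both theorems rest on ratios of consecutive indices. Each ratio involves one vital rate and one relative bias, so the life stages can be treated one at a time. The means reveal a relative bias as the asymptote of a logistic curve, which requires a covariate. The full distribution reveals it as the upper endpoint of a random survival rate multiplied by that bias, which does not.

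This qualifies the conclusion of \citet{Polansky2019} that covariates are necessary for identifiability. The conclusion is correct for the approximate means. It is also correct when process noise is absent, because then $y_k=m_ke^{\epsilon_k}$. With positive survival variances, covariates are not necessary.

Theorem~\ref{thm:exact} says nothing about precision, however. It relies on the assumed distributions and on independence, and a short, noisy series may carry little information about an endpoint. The practical case that \citet{Polansky2019} make for relevant covariates and externally estimated observation variances is unaffected.

\appendix
\numberwithin{equation}{section}
\section{Derivation of the identifiability results}\label{app}

Call a quantity \emph{recovered} from a summary if it is a smooth function of the entries. Suppose that, in some smooth coordinates on the parameter space, $r$ coordinates are recovered and the summary does not depend on the others. By the chain rule, its derivative matrix then has rank exactly $r$. The first three paragraphs below prove Theorem~\ref{thm:summary}(a).

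\paragraph{Covariate coefficients and observation biases.}
With $m_0=n_0$, knowing the means is equivalent to knowing their ratios
\[
q_k=m_k/m_{k-1}=c_k\bar r_k.
\]
At recruitment steps $\ln q_k=a_1+b_1x_k$, which recovers $a_1$ and $b_1$. At the steps of survival process $j$,
\[
1/q_k=A+Be^{-b_jx_k},\qquad A=1/c_j,\quad B=e^{-a_j}/c_j.
\]
Write the three covariate values in increasing order as $x-h$, $x$, $x+h'$, and let $w_-,w,w_+$ be the corresponding values of $1/q_k$. Since $b_j\ne0$,
\begin{equation}\label{eq:three}
\frac{w_+-w}{w-w_-}=\frac{1-e^{-b_jh'}}{e^{b_jh}-1}
=\frac{\int_0^{h'}e^{-b_jz}\,dz}{\int_0^{h}e^{b_jz}\,dz}.
\end{equation}
Both integrals are positive. As functions of $b_j$, the upper one has negative derivative and the lower one has positive derivative. Their quotient therefore has negative derivative and a smooth inverse, so \eqref{eq:three} recovers $b_j$. Then $w-w_-$ gives $B$, and $w$ gives $A$. This recovers $c_j=1/A$ and $a_j=\ln(A/B)$. By \eqref{eq:c}, all ten mean parameters are recovered.

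\paragraph{Process variances.}
If the $v_j$ are known, then $V_k$ gives $P_k$ by \eqref{eq:summary}. For $k=1,\dots,4$, the ratio $P_k/P_{k-1}=1+s_k$, with $P_0=1$, then recovers $u_k$. This gives rank 14.

\paragraph{Process and observation variances together.}
The means do not involve the variance parameters, so the derivative matrix of $\kappa$ is block triangular. Its block for the means has rank 10. It remains to show that the $8\times8$ derivative matrix of $(V_1,\dots,V_8)$ with respect to $(v_1,\dots,v_4,u_1,\dots,u_4)$ is nonsingular.

For $k=1,\dots,4$, subtract the row of $V_k$ from that of $V_{k+4}$. This eliminates the $v_j$ from the last four rows and leaves an identity block in the first four. After division of its $k$th row by $m_k^2$, the remaining $4\times4$ block has entries
\begin{equation}\label{eq:block}
\Big(\frac{m_{k+4}}{m_k}\Big)^2\frac{\partial P_{k+4}}{\partial u_i}-\frac{\partial P_k}{\partial u_i},\qquad 1\le k,i\le4.
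\end{equation}
No $P_k$ involves $a_1$, and $m_{k+4}/m_k=\bar r_{k+1}\cdots\bar r_{k+4}$ contains exactly one recruitment rate. Hence \eqref{eq:block} is the matrix $\lambda F-G$, where $\lambda=e^{2a_1}$, the matrices $F$ and $G$ do not involve $a_1$, and $G_{ki}=\partial P_k/\partial u_i$. For $k\le4$, the product $P_k$ involves only $u_1,\dots,u_k$ among the variances and has positive derivative in $u_k$. So $G$ is triangular with positive diagonal. Thus $\det(\lambda F-G)$ is a polynomial in $\lambda$ of degree at most four with nonzero constant term, and it vanishes for at most four values of $a_1$. This proves part (a). \qed

\paragraph{Fewer covariates and more biases.}
Any survival process with a covariate still yields its $a_j$, $b_j$ and $c_j$ by \eqref{eq:three}. One without a covariate yields only the constant ratio $q_j=c_j\expit a_j$. For each such process, use $q_j$ as a coordinate in place of $a_j=\logit(q_j/c_j)$.

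In the two-bias model the recruitment coefficients are recovered as before. Since $c_2c_3c_4=1$, any two of $c_2,c_3,c_4$ serve as coordinates for the biases. Choose as many of the two as possible from processes with covariates. If $d\ge2$, every coordinate is recovered. If $d\le1$, the means do not depend on the $2-d$ chosen $c_j$ that belong to processes without covariates, and every other coordinate is recovered. Varying those $2-d$ coordinates changes $c_j$ and $a_j$ for every survival process without a covariate, so none of these is determined. As $\psi_2=c_2$ and $\psi_3=1/c_4$, part (b) follows.

In the four-bias model, replace $(a_1,\psi_1,\dots,\psi_4)$ by the coordinates $(\alpha,\psi_4,c_2,c_3,c_4)$, where $\alpha=\psi_1e^{a_1}$. The recruitment ratios are
\[
q_1=\alpha e^{b_1x_1},\qquad q_5=\alpha e^{b_1x_5}/\psi_4,\qquad q_9=\alpha e^{b_1x_9}/\psi_4.
\]
They recover $b_1$ (if present), $\alpha$ and $\psi_4$, in that order. The means do not depend on the $3-d$ coordinates $c_j$ of survival processes without covariates, and all other coordinates are recovered. This proves part (c). In case 18 the free coordinate is $c_2$. Varying it amounts to multiplying $\psi_1$, $e^{-a_1}$ and $\expit a_2$ by a common factor, with the other parameters fixed. \qed

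\paragraph{The exact distribution.}
To prove Theorem~\ref{thm:exact}, put $\epsilon_0=0$ and
\[
D_k=\ln(y_k/y_{k-1})=\ln(c_kr_k)+\epsilon_k-\epsilon_{k-1}.
\]
These variables have finite variance, because $|\ln\expit z|\le|z|+\ln2$. By independence,
\[
\Cov(D_k,D_{k+1})=-v_k,\qquad k=1,\dots,4,
\]
which determines the observation variances. Each $\epsilon_k-\epsilon_{k-1}$ is now a normal variable of known distribution, independent of $r_k$. Its characteristic function has no zeros, so dividing the characteristic function of $D_k$ by it determines the distribution of $c_kr_k$.

At a survival step, $r_k$ has support $[0,1]$ because $u_j>0$. Hence $c_k$ is the upper endpoint of the support of $c_kr_k$, and the distribution of $r_k$ is determined. The variance of $\logit r_k$ is $u_j$. Its means $a_j+b_j^Tx_k$ determine $(a_j,b_j)$ by the rank condition.

At a recruitment step, $\ln(c_kr_k)$ has variance $u_1$ and mean $\ln c_k+a_1+b_1^Tx_k$. In the two-bias model $c_k=1$, so these means determine $(a_1,b_1)$, and \eqref{eq:c} gives the biases. In the four-bias model $c_5=c_9=\dots=1/(c_2c_3c_4)$ is already known, so the cohorts after the first determine $(a_1,b_1)$. The first step then gives $\psi_1=c_1$, and $\psi_j=c_j\psi_{j-1}$ gives the other biases. \qed

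\end{document}
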